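# SHORTEST SCORE-UNIFORM WINDOWS FOR SINKHORN LAYERS WITH UNIFORM MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A window of balanced Sinkhorn layers has a score-uniform certificate when the Dobrushin coefficient of its product kernel stays bounded away from one over all finite scores. We determine how short such a window can be when every layer has $m$ rows, $n>m$ columns and uniform marginals, and the supports may be chosen freely. For large $n$ and all but an $\eta$ fraction of the values of $m$, the optimum is $\log_4\log n+O_\eta(1)$. The lower bound covers every schedule of supports, and one repeated tree matches it. Over coprime shapes with $n\le N$, the worst case is $\frac32\log_{2+\sqrt3}\log N+O(1)$ for a repeated support. It is $\frac12\log_\varphi\log N+O(1)$ when supports may change, where $\varphi$ is the golden ratio. For a repeated support we also give an exact formula. The results concern the existence of a certificate and do not estimate its contraction factor.

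## 1 INTRODUCTION

The derivative of a balanced Sinkhorn cycle is a Markov kernel on the columns. Anonymous (2026) shows that a window of these kernels contracts uniformly over scores exactly when an overlap condition holds on every tuple of feasible faces; see also Forde (2026). That criterion tests a given schedule. It leaves open how far a better choice of supports can shorten the window.

With uniform marginals, the answer depends on the arithmetic of $m/n$. A short window needs vertices of high degree in every extreme plan. Such a vertex must have many light edges. Each light edge cuts off a subtree whose ratio of rows to columns approximates $m/n$ well. The scarcity of good rational approximations therefore limits all supports at once.

**Contribution and scope.** Fix uniform $m\times n$ marginals with $m<n$. Let $K_{\rm rep}$ be the shortest certified window that repeats one support, and let $K_{\rm sch}$ be the shortest with arbitrary supports. Theorem 1 computes $K_{\rm rep}$ exactly. Theorems 2–4 give the following values, each up to an additive constant.

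| Shapes | $K_{\rm rep}$ | $K_{\rm sch}$ |
|---|---|---|
| Large $n$, all but $\eta n$ values of $m$ (constant depends on $\eta$) | $\log_4\log n$ | $\log_4\log n$ |
| Worst coprime shape with $n\le N$ | $\frac32\log_{2+\sqrt3}\log N$ | $\frac12\log_\varphi\log N$ |

In natural logarithms, the typical coefficient of $\log\log$ is about $0.721$, and the two worst-case coefficients are about $1.139$ and $1.039$. Changing supports thus saves boundedly many layers on typical shapes and unboundedly many in the worst case.

**Positioning.** The kernel, the certificate, and the use of boundary plans as obstructions come from Anonymous (2026). Its product-coordinate schedules, when their marginals are uniform, have $m\mid n$. Extreme plans with uniform marginals were studied by Loukaki (2022) and Etkind & Lev (2022), who determine their support sizes. Both construct trees by the Euclidean algorithm, as do Balachandran & Kush (2021) for the normalized matching property. One level per division step gives $K_{\rm rep}=O(\log n)$ for coprime shapes. We improve this bound exponentially, and we know of no earlier growing lower bound for these shapes. The facts about lattice triangles and continued fractions used below are classical. One step in Theorem 2 minimizes a continuant with bounded entries and prescribed sum. Kan (2021) treats that problem, and we prove the case we need directly.

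## 2 Forest Reduction and Branches

Throughout, $1\le m<n$, $\theta=m/n$, and $\mathbb N$ includes zero. We scale the marginals so that each row has mass $1$ and each column has mass $\theta$. A *plan* is a nonnegative matrix with these marginals. A support $\Omega$ is *admissible* if some plan is positive exactly on $\Omega$. Finite scores $s$ then select the unique plan of the form $\exp(s_{ij}+u_i+v_j)$ on $\Omega$. The kernel and the Dobrushin coefficient are

$$M(P)=\theta^{-1}P^\top P,\qquad \tau(A)=1-\min_{\alpha,\alpha'}\sum_\gamma\min\{A_{\alpha\gamma},A_{\alpha'\gamma}\}.$$

We number layers in the order in which a walk traverses them. A schedule of $K\ge1$ admissible supports is *certified* if

$$\sup_{s_1,\dots,s_K}\tau\big(M(P_1)\cdots M(P_K)\big)<1 .$$

The least such $K$ is $K_{\rm sch}(m,n)$. Requiring equal supports defines $K_{\rm rep}(m,n)\ge K_{\rm sch}(m,n)$. A minimum over the empty set is infinite.

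A *feasible forest* is an acyclic admissible support. For a column set $S$ in such a forest, let $G(S)$ be the set of columns sharing a row with a member of $S$. This relation is symmetric and reflexive, and it is the support of the kernel.

**Lemma 1 (Forest reduction).** *Both minima are unchanged if supports are restricted to feasible forests. A schedule of feasible forests is certified if and only if the reachable sets $G_K\cdots G_1(\{\alpha\})$ intersect pairwise.*

*Proof.* A plan that is positive exactly on $\Omega$ is selected by $s=\log P$. These plans are dense in the polytope of plans supported in $\Omega$. By continuity, a certified schedule has $\tau<1$ at every tuple of vertices of its polytopes. A vertex has acyclic support, and an acyclic support carries at most one plan. We may therefore replace each support by that of a vertex, choosing the same vertex for equal supports. The second claim follows from the definition of $\tau$. □

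**Types and excess.** A vertex set with $r$ rows and $c$ columns has *type* $z=(r,c)$, *slope* $r/c$, and *excess* $e(z)=r-\theta c$. A *branch* is a rooted bipartite tree in which the subtree at every row has positive excess and the subtree at every column has negative excess. The condition includes the root.

Summing the marginal constraints over a subtree shows that the edge to its parent must carry mass $e$ if its root is a row, and $-e$ if its root is a column. Hence deleting an edge of a feasible forest leaves a branch at each endpoint. Conversely, these masses meet every marginal below the root of a tree, and also at the root if the total excess is zero. So a rooted tree of type $(m,n)$ is admissible exactly when the subtrees at the children of its root are branches.

## 3 An Exact Formula for a Repeated Support

Set $B_1=\{(0,1)\}$. Given $B_k$, let $t_k$ be the slope in $B_k$ nearest to $\theta$, and put

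$$B_{k+1}=\begin{cases}\{(r,c)\in\mathbb N^2:\ \theta c<r\le 1+t_kc\},&k\text{ odd},\\ \{(r,c)\in\mathbb N^2:\ t_k(c-1)\le r<\theta c\},&k\text{ even}.\end{cases}\tag{1}$$

Elements of $B_k$ have excess of sign $(-1)^k$, so each set is finite.

**Theorem 1 (Exact window length).** *The set $B_k$ consists of the types of branches of height at most $k$, rooted at a column for odd $k$ and at a row for even $k$. Moreover,*

$$K_{\rm rep}(m,n)=\min\{K\ge1:\ t_{2K}\le m/(n-1)\}.\tag{2}$$

*Proof.* We prove the first assertion together with the following claim. The finite sums of elements of $B_k$, including the empty sum, form the set

$$\{(r,c)\in\mathbb N^2:r\le t_kc\}\ \ (k\text{ odd}),\qquad \{(r,c)\in\mathbb N^2:r\ge t_kc\}\ \ (k\text{ even}).\tag{3}$$

Both hold for $k=1$ because $\theta<1$. Assume them at $k$, and let $v\in\{(1,0),(0,1)\}$ be the type of the next root. The next branch types are the vectors of the required sign that equal $v$ plus a member of (3). This is (1).

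Let $w\in B_{k+1}$ have slope $t_{k+1}$, and let $T=\operatorname{conv}\{0,v,w\}$. All three corners satisfy the non-strict inequality in (1). Every nonzero point of $T$ satisfies the strict one. Thus all nonzero lattice points of $T$ lie in $B_{k+1}$.

If $T$ is a segment, (3) at $k+1$ is immediate. Otherwise, divide $T$ into lattice triangles containing no further lattice points. These are unimodular by Pick's theorem. For a lattice point $z$ in the cone spanned by $v,w$, and a large integer $L$, the point $z/L$ lies in one of these triangles. Then $z$ is a nonnegative integer combination of its corners. Since the cone contains $B_{k+1}$, this proves (3).

By Lemma 1, a forest repeated $K$ times is certified exactly when any two columns are within distance $4K$. It is then a spanning tree. Take the midpoint of a longest path between columns, and move to a neighbor if the midpoint is a row. The resulting column is within $2K$ of every column. So the condition is equivalent to having height at most $2K+1$ from some column. Such an admissible tree exists exactly when $(m,n-1)$ belongs to (3) with $k=2K$, which is (2). □

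For example, $t_2=1/\lfloor(n-1)/m\rfloor$. Some support therefore has a one-step certificate if and only if $m\mid n-1$. The proof also shows that the least diameter of an admissible spanning tree, when one exists, is $4K_{\rm rep}+O(1)$.

**A stopping rule.** Put $\epsilon_k=|t_k-\theta|$. For excess zero or of the required sign, the non-strict inequality in (1) reads

$$|e|+\epsilon_kc\le1\ \ (k\text{ odd}),\qquad |e|+\epsilon_k(c-1)\le\theta\ \ (k\text{ even}).\tag{4}$$

If $(m,n)$ satisfies (4), then (3) gives an admissible tree of height at most $k+1$. Its root is a column for even $k$. For odd $k$ we move the root to a neighbor. In both cases $K_{\rm rep}\le\lceil k/2\rceil$.

**Continued fractions.** Write the convergents of $\theta$ as types $z_k=(p_k,q_k)$, indexed by

$$z_0=(1,0),\quad z_1=(0,1),\quad z_{k+1}=d_kz_k+z_{k-1},\quad z_D=(m,n)/\gcd(m,n),$$

with integers $d_k\ge1$. Consecutive convergents have determinant $\pm1$. Also $e(z_k)=(-1)^kx_k$, where $x_k$ is nonincreasing and vanishes only at $k=D$. The identity $q_kx_{k+1}+q_{k+1}x_k=1$ gives

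$$1/(2q_{k+1})\le x_k\le1/q_{k+1}\qquad(k<D).\tag{5}$$

We use two consequences of the determinant identity, for $1\le k<D$.

- **(A)** A fraction strictly between $p_k/q_k$ and $\theta$ has denominator greater than $q_{k+1}$. Indeed, it lies strictly between two consecutive convergents.
- **(B)** If $(r,c)\in\mathbb N^2$ has excess of sign opposite to $z_k$, and $c\le q_{k+1}/2$, then $|e|\ge1/(2q_k)$. Indeed, $q_k|e|+cx_k=|p_kc-rq_k|\ge1$.

If $z_k\in B_k$, the same identity shows that $z_{k+1}$ satisfies the non-strict inequality in (1). Induction recovers the Euclidean bound:

$$z_k\in B_k\quad(1\le k<D),\qquad K_{\rm rep}\le D/2\ \text{ if }\gcd(m,n)=1.\tag{6}$$

## 4 Worst-Case Windows for a Repeated Support

To obtain constants independent of the aspect ratio, define $h(z)=\theta c$ and $\xi(z)=|e(z)|/\theta$. Write $h_k=h(z_k)$. Then $\xi(z_k)\le1/h_{k+1}$ and $h_{k+2}\ge2h_k$. For $k\ge10$ we have $h_k\ge p_k-1\ge32$. For $H\ge h_1$, let $i(H)$ be the largest $i\le D$ with $h_i\le H$.

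**Lemma 2 (Approximants of prescribed size).** *Let $i=i(H)$. There is $w\in\mathbb N^2$ with*

$$H\le h(w)\le4H,\qquad 0<\xi(w)\le1/h_i.$$

*Its excess can be chosen with sign opposite to $z_i$ if $i<D$, and with either sign if $i=D$.*

*Proof.* For $i<D$, take $w=z_{i-1}+jz_i$ with the least $j\ge0$ such that $h(w)\ge H$. Then $j\le d_i$ and $h(w)\le2H$. The excess is $(-1)^{i-1}(x_{i-1}-jx_i)$, which has the required sign and size unless $w=z_D$. In that case $i=D-1$, and we use $2z_D-z_{D-1}$. For $i=D$, use $jz_D\pm z_{D-1}$ with the least $j\ge1$ giving $h\ge H$. □

**Lemma 3 (Growth of accuracy).** *Suppose $D>10$. For $k\ge10$, put $H_k=\theta^2/(8\epsilon_k)$ and $i_k=i(H_k)$. Then $i_k\ge10$ and*

$$H_{k+1}\ge H_kh_{i_k}/8\ge4H_k.\tag{7}$$

*If $i_k<D$ and $i_k\equiv k+1\pmod2$, then $i_{k+1}>i_k$. If $H_k\ge m$, then $K_{\rm rep}\le\lceil k/2\rceil$.*

*Proof.* Any $z\in B_k$ gives $H_k\ge h(z)/(8\xi(z))$. In particular, (6) gives $H_{10}\ge h_{10}h_{11}/8\ge h_{10}$.

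By (4), a type of the required sign lies in $B_{k+1}$ whenever $h\le4H_k$ and $\xi\le1/2$. Write $i=i_k$. If $i<D$ and $z_i$ has that sign, it gives $H_{k+1}\ge h_ih_{i+1}/8\ge h_{i+1}$. This proves both (7) and $i_{k+1}>i$. Otherwise, the vector of Lemma 2 at $H_k$ gives (7).

Finally, $H_k\ge m$ implies $\epsilon_kn\le\theta$, so the stopping rule applies. □

**Theorem 2 (Repeated-support extremal law).** *As $N\to\infty$,*

$$\max_{\substack{m<n\le N\\ \gcd(m,n)=1}}K_{\rm rep}(m,n)=\tfrac32\log_{2+\sqrt3}\log N+O(1).$$

*Proof of the upper bound.* By (6), assume $D>10$. Consider the indices $k\ge10$ with $H_k<m=h_D$. Say that a step *advances* if $i_{k+1}>i_k$. By Lemma 3, at least one of any two consecutive steps advances. Apart from a possible first step, the steps therefore split into blocks of length one or two, each beginning with an advance.

Put $U_k=\log(H_k/8)$ and $V_k=\log(h_{i_k}/8)$. Both are at least $\log4$. Every step has $U_{k+1}\ge U_k+V_k$ and $V_{k+1}\ge V_k$. An advance also has $V_{k+1}\ge U_k$. Hence a block of length $\ell\in\{1,2\}$ sends $(U,V)$ to a pair that is coordinatewise at least

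$$A_\ell(U,V)=(\ell U+V,\ U).$$

Let $\beta=(2+\sqrt3)^{1/3}=1.5511\ldots$, and define

$$\phi_1=U+(\sqrt3-1)V,\qquad \phi_2=\beta\big((\sqrt3-1)U+(2-\sqrt3)V\big).$$

Substitution gives $\phi_2\circ A_1=\beta\phi_1$ and $\phi_1\circ A_2=\beta^2\phi_2$. On the positive quadrant, both $\beta^{-1}\phi_1\circ A_1$ and $\beta^{-2}\phi_2\circ A_2$ are at least

$$\beta^{-1}\big(\sqrt3\,U+(\sqrt3-1)V\big)\ \ge\ 1.115\,U+0.47\,V\ \ge\ \tfrac16\phi_1+\tfrac56\phi_2 .$$

So $\Phi=\min(\phi_1,\phi_2)$ grows by a factor of at least $\beta^\ell$ over a block of length $\ell$. While $H_k<m$, we have $\Phi\le2\log m$. Thus $H_k\ge m$ for some $k\le\log_\beta\log N+O(1)$, and Lemma 3 gives the bound.

*Proof of the lower bound.* Set $d_1=2$, and for $k\equiv1\pmod3$ set

$$d_{k+1}=3q_k,\qquad d_{k+2}=1,\qquad d_{k+3}=7q_{k+1}q_{k+2}.$$

Stop at $D=6j$ and take the coprime pair $(m,n)=z_D$. Call an index $k<D$ *slow* if $\epsilon_k\ge x_k/q_k$. At a slow index, (4) and (5) show that every element of $B_{k+1}$ has

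$$c\le1+1/\epsilon_k\le3q_kq_{k+1}.$$

The index $1$ is slow. Suppose that $k\equiv1\pmod3$ is slow and $k\le D-5$.

1. Elements of $B_{k+1}$ have $c<q_{k+2}$. By (A), $k+1$ is slow.
2. Elements of $B_{k+2}$ then have $c\le3q_{k+1}q_{k+2}\le q_{k+4}/2$. By (B) at index $k+3$, we get $1/\epsilon_{k+2}\le6q_{k+1}q_{k+2}q_{k+3}$.
3. Elements of $B_{k+3}$ therefore have $c\le 1+1/\epsilon_{k+2}<q_{k+4}$. By (A), $k+3$ is slow.

Hence the even index $k=D-2$ is slow. There $n-1\ge3q_kq_{k+1}>\theta/\epsilon_k$, which says that $t_k>m/(n-1)$. Since $t_{2K}$ is nonincreasing in $K$, Theorem 1 gives $K_{\rm rep}\ge3j$.

For $k\equiv1\pmod3$, the recurrence gives $q_{k+3}\le8q_kq_{k+1}$ and $q_{k+4}\le256q_k^2q_{k+1}^3$. The matrix $\left(\begin{smallmatrix}1&1\\2&3\end{smallmatrix}\right)$ has largest eigenvalue $2+\sqrt3$, so $\log n\le C(2+\sqrt3)^{2j}$ for an absolute $C$. Take the largest $j$ for which this bound is at most $\log N$. □

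## 5 When No Schedule Can Mix Sooner

A schedule can move its high-degree vertices from layer to layer, so a diameter bound no longer suffices. We bound the growth of arbitrary sets instead.

**Lemma 4 (Forest expansion).** *Let $S$ be a set of rows, or a set of columns, in a feasible forest. Let $y>0$ and $0<\delta\le1$. Suppose every branch rooted on the other side with at most $2y$ columns has $|e|\ge\delta$. If $|S|\le\delta n/(6y)$, then $S$ has at most $n/y$ neighbors.*

*Proof.* Contract each component of the complement of $S$. The result is a bipartite forest between $S$ and these components. Suppose the components of degree at least two meet $E$ edges. There are at most $E/2$ of them, so acyclicity gives $E\le|S|+E/2$, or $E\le2|S|$.

The components of degree one are disjoint branches. At most $n/(2y)$ of them have more than $2y$ columns. Each remaining one exchanges mass at least $\delta$ with $S$, whose total mass is at most $|S|$. The number of neighbors is therefore at most $2|S|+|S|/\delta+n/(2y)\le n/y$. □

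**Lemma 5 (Schedule obstruction).** *Let $Y_0\ge4$, $Y_{i+1}\ge Y_i^2$, and $Y_J\le n$. Suppose that in every feasible forest, every column set satisfies*

$$|S|\le n/Y_{i+1}\ \Longrightarrow\ |G(S)|\le n/Y_i\qquad(0\le i<J).\tag{8}$$

*Then $K_{\rm sch}\ge J-4$.*

*Proof.* Consider $K\le J-5$ feasible forests. Put $j_t=\lfloor(K+t)/2\rfloor$. Each of the sequences $j_t$ and $j_t-t$ takes any value at most twice.

Call a vertex *heavy* in layer $t$ if its degree exceeds $4Y_{j_t}$. Let $S_t$ contain the heavy columns and one neighbor of each heavy row. Degrees sum to less than $4n$, so $|S_t|\le n/Y_{j_t}$.

The starting columns that can reach $S_t$ after $t$ layers form the set $G_1\cdots G_t(S_t)$. By (8), its size is at most $n/Y_{j_t-t}$. These bounds sum to at most $2n\sum_iY_i^{-1}<n$. Choose a column $\alpha$ outside all these sets.

A column reached from $\alpha$ after $t-1$ layers is not heavy in layer $t$ and has no heavy neighbor there. Its two-hop neighborhood has size at most $(4Y_{j_t})^2\le Y_{j_t}^4$. The final reachable set $R$ of $\alpha$ therefore satisfies

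$$|R|\le\prod_{i\le K}Y_i^8\le Y_K^{16}\le n/Y_K,$$

where we used $n\ge Y_{K+5}\ge Y_K^{32}$. Applying (8) backward through all $K$ layers shows that at most $n/Y_0<n$ starting columns can reach $R$. Some reachable set is thus disjoint from $R$, and Lemma 1 applies. □

**Theorem 3 (Typical shapes).** *For every $\eta>0$ there is $C_\eta$ with the following property. For all sufficiently large $n$, all but at most $\eta n$ values of $m<n$ satisfy*

$$\log_4\log n-C_\eta\ \le\ K_{\rm sch}(m,n)\ \le\ K_{\rm rep}(m,n)\ \le\ \log_4\log n+C_\eta .$$

*Proof.* Fix $0<\kappa\le1/10$. We retain those $m$ for which $q_D\ge n^{1/3}$ and

$$|r-\theta c|\ge\frac{\kappa}{c\log^2(2c)}\quad\text{for all integers }r\text{ and }c\ge1\text{ with }r\ne\theta c.\tag{9}$$

The first condition excludes at most $n^{2/3}$ values. For fixed $c$, as $m$ runs modulo $n$, the residue $cm$ takes each multiple of $\gcd(c,n)$ exactly $\gcd(c,n)$ times. So at most $2\delta n$ values of $m$ put $cm/n$ at a nonzero distance less than $\delta$ from $\mathbb Z$. Summing over $c$ shows that (9) excludes $O(\kappa n)$ values. Choose $\kappa$ small in terms of $\eta$. The constants below may depend on $\kappa$.

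For the lower bound, set $y_0=4$ and $y_{k+1}=12\kappa^{-1}y_k^2\log^2(4y_k)$. Two applications of Lemma 4 give (8) with $Y_i=y_{2i}$. Since $y_{k+1}\le y_k^{O(1)}$, we have $\log\log y_k=O(k+1)$. The increments of $2^{-k}\log y_k$ are then $O((k+1)2^{-k})$, so $\log Y_i=O(4^i)$. Lemma 5 applies with $J=\log_4\log n-O(1)$.

For the upper bound, (9) and (5) give $\theta\ge\kappa$ and $q_{i+1}\le\kappa^{-1}q_i\log^2(2q_i)$ for $1\le i<D$. In particular, $D>10$ for large $n$. While $i_k<D$, we have $H_k<h_{i_k+1}\le m$, and (7) gives

$$H_{k+1}\ge\max\Big\{4H_k,\ \frac{\kappa H_k^2}{8\log^2(2H_k/\kappa)}\Big\}.$$

After boundedly many steps, it follows that

$$\frac{\log H_{k+1}}{\log H_k}\ge2\big(1-(\log H_k)^{-1/2}\big)\ge\tfrac32 .$$

The terms $(\log H_k)^{-1/2}$ decay geometrically, so $\log H_k$ is at least a positive constant times $2^k$. Thus $i_k=D$ for some $k\le\log_2\log n+O(1)$. Each later step multiplies $H_k$ by at least $h_D/8\ge\kappa n^{1/3}/8$. Four more steps give $H_k\ge m$ for large $n$, and Lemma 3 finishes the proof. □

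## 6 Worst-Case Windows for Support Schedules

**Theorem 4 (Scheduled extremal law).** *With $\varphi=(1+\sqrt5)/2$, as $N\to\infty$,*

$$\max_{\substack{m<n\le N\\ \gcd(m,n)=1}}K_{\rm sch}(m,n)=\tfrac12\log_\varphi\log N+O(1).$$

*Proof of the lower bound.* Take $d_1=2$ and $d_{k+1}=12q_k$. Stop at $D=2J+3$ and let $(m,n)=z_D$. Put $y_k=q_{k+1}/4$, so that $y_{k+1}\ge12q_ky_k$.

By (B), Lemma 4 applies with $y=y_k$ and $\delta=1/(2q_k)$, to column sets for odd $k$ and to row sets for even $k$. Such a set of size at most $n/y_{k+1}$ has at most $n/y_k$ neighbors. The numbers $Y_i=y_{2i+2}$, which start at $Y_0=25/4$, therefore satisfy the hypotheses of Lemma 5. Hence $K_{\rm sch}\ge J-4$. The inequality $q_{k+2}\le13q_kq_{k+1}$ gives $\log n=O(\varphi^{2J})$, and we choose $J$ as large as $N$ allows.

*Proof of the upper bound.* By (6), assume $D>20$. We maintain a set of $\sigma$ *hub* columns such that every starting column can reach a hub. Once $\sigma=1$, the schedule is certified. Columns may be relabeled in each new layer, so only the number of hubs matters.

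We repeatedly use the following completion. Suppose a partial flow has acyclic support and at most one unsaturated vertex in each component. Adding a vertex of the residual transportation polytope meets all marginals and creates no cycle.

*Invariant.* We keep a real $H\ge8$, an integer $f\ge8$, and a convergent $\zeta$ of odd index below $D$ such that

$$\sigma\le\frac{m}{10H},\qquad h(\zeta)\le H,\qquad \xi(\zeta)\le\frac1{2f}.\tag{10}$$

To start, write $z_D$ as a nonnegative integer combination of $z_{19}$ and $z_{20}$. By (6), this partitions the vertices into at most $m/h_{19}$ branches of height at most $20$. Complete them to a feasible forest. In each branch, choose the root or an adjacent column as a hub. Eleven repetitions of this layer give (10) with $H=h_{19}/10$, $f=8$, and $\zeta=z_{11}$.

*Pieces.* A layer is assembled from copies of one piece, which has a type $z$ and $g$ marked columns. We use two kinds.

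- A *column piece* is a branch with negative excess. Its root is marked, so $g=1$.
- A *row piece* has $g=f$. It exists for every $z\in\mathbb N^2$ with $e(z)>0$, $\xi(z)\le1/2$, and $h(z)\ge fh(\zeta)$. These conditions give $z-f\zeta-(1,0)\in\mathbb N^2$. Attach $f$ branches of type $\zeta$ to a root row and mark their roots. They use at most $\theta/2$ of its mass. Reserve a further $e(z)\le\theta/2$, and complete the flow inside the vertex set of type $z$.

*Merging.* Suppose a piece has $h(z)\le4gH$ and $\xi(z)\le1/2$, and that $gH\le m/10$. Take $\lceil\sigma/g\rceil$ copies. Attach their roots to fresh vertices in groups of at most $\lfloor1/\xi(z)\rfloor$, so that each group uses mass at most $\theta$.

One copy and one parent occupy at most $5gH$ rows and $5gH/\theta$ columns. Since $\lceil\sigma/g\rceil\,5gH\le m$, everything fits, and we can complete the flow. All marked columns in a group are within two hops of one column. Placing the old hubs on marked columns leaves

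$$\sigma'=\left\lceil\frac{\sigma}{g\lfloor1/\xi(z)\rfloor}\right\rceil$$

hubs. Writing $\Gamma=g/\xi(z)$, either $\sigma'=1$ or $\sigma'\le4\sigma/\Gamma$.

*Choice of piece.* Note that (10) implies $H\le m/10$. If $fH>m/10$, then $\sigma<f$, and the column piece of type $\zeta$ finishes. Otherwise let $j=i(fH)<D$, so that $h(\zeta)\le h_j\le fH<h_{j+1}$.

1. If $j$ is even, use the row piece of type $\lceil fh(\zeta)/h_j\rceil z_j$. It has $h\le2fH$ and $\xi\le f/h_{j+1}<1/H$, so $\Gamma\ge h_{j+1}$. If $j+1=D$, then $\Gamma\ge m$ and the layer finishes. Otherwise put $\zeta'=z_{j+1}$.
2. If $j$ is odd and $h_j\le H$, use the column piece of type $z_j$. Again $\Gamma\ge h_{j+1}$. Put $\zeta'=z_j$.
3. If $j$ is odd and $h_j>H$, use the row piece whose type is given by Lemma 2 at $fH$. Then $\Gamma\ge fh_j$. Put $\zeta'=z_j$.

In every case, $\Gamma\ge\max\{fH,h(\zeta')\}$ and $\xi(\zeta')<1/(fH)$. Unless the schedule is finished, (10) holds again with $\zeta'$, $H'=H\Gamma/4$, and $f'=\lfloor fH/2\rfloor$. These values satisfy

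$$H'/4\ge(H/4)^2(f/4),\qquad f'/4\ge(H/4)(f/4).$$

The matrix $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ has largest eigenvalue $\varphi^2$. After $\ell$ rounds, $\log(H/4)$ is therefore at least an absolute positive constant times $\varphi^{2\ell}$. Since (10) forces $H\le m/10$, the construction ends within $\frac12\log_\varphi\log N+O(1)$ layers. □

## 7 Limitations and Conclusion

**Limitations.** All results assume balanced plans and the same uniform $m\times n$ marginals in every layer, with $m<n$. Square layers have no certificate for $n\ge2$, because their extreme plans are permutation matrices. Coprimality cannot be dropped from Theorem 2: formula (2) gives $K_{\rm rep}=\infty$ when $m>1$ divides $n$.

The lower bounds allow dense supports and plans that depend on the scores. The matching constructions are forests, whose plans do not depend on the scores. Their coefficients are below one but may be very close to it. We do not have an exact formula for $K_{\rm sch}$ at an individual shape.

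**Conclusion.** For most uniform rectangular marginals, no choice of supports meets the windowed face criterion in fewer than $\log_4\log n-O(1)$ layers, and a single tree attains this length up to a constant. For coprime shapes, doubly logarithmic length always suffices. Its sharp worst-case constant depends on whether the support may change between layers.

## REFERENCES

Anonymous. Transport topology for fixed-support Sinkhorn layers. Manuscript under review for ICLR 2027, 2026.

Niranjan Balachandran and Deepanshu Kush. The normalized matching property in random and pseudorandom bipartite graphs. *Electronic Journal of Combinatorics*, 28(2):P2.48, 2021.

Mark Mordechai Etkind and Nir Lev. Support of extremal doubly stochastic arrays. *arXiv preprint arXiv:2207.08116*, 2022.

Dylan B. Forde. Support topology and gradient mixing in Sinkhorn layers. *arXiv preprint arXiv:2609.07954*, 2026.

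I. D. Kan. Methods for estimating of continuants, corrected version. *arXiv preprint arXiv:2106.03789*, 2021.

Maria Loukaki. Doubly stochastic arrays with small support. *arXiv preprint arXiv:2202.00639*, 2022.
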